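\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{{\rm E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\bfa}{\bm{a}}
\newcommand{\bfb}{\bm{b}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfxi}{\bm{\xi}}
\newcommand{\bfzeta}{\bm{\zeta}}
\newcommand{\bfTheta}{\bm{\Theta}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}

\begin{document}

\title[A dimension-free continuity theorem]{A dimension-free continuity theorem for max-characteristic functions of discrete distributions}
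\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bfX$ take at most $N$ values in $[\eta,1]^d$, $\eta>0$, and let $\bfY$ be any nonnegative and integrable random vector whose max-characteristic function is within $\Delta$ of that of $\bfX$ in a weighted uniform norm. We show that $\bfX$ and $\bfY$ can be coupled so that each component has mean absolute difference at most $N^{O(\log\log N)}\Delta/\eta$, whatever the dimension $d$. If $\bfY$ also takes at most $N$ values, the same bound holds for the Wasserstein metric of the sup-norm. The constant cannot be smaller than $N^{2-o(1)}$. For $\eta=0$ and $\Delta\le1$, the ratio $\Delta/\eta$ is replaced by $\Delta^{1/2}$, and this exponent is sharp. It follows that the distribution function of a max-linear model with $N$ factors determines its angular distribution stably, uniformly in $d$. The proof rests on a combinatorial result: $n$ sets whose Venn diagram has $N$ regions admit an inclusion--exclusion formula with $N^{O(\log\log n)}$ terms. This improves the bound $N^{O(\log^2 n)}$ of Goaoc, Matou\v{s}ek, Pat\'ak, Safernov\'a and Tancer.
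\end{abstract}

\maketitle

\section{Introduction}

Applications of multivariate extreme-value theory (MEVT) often involve many components but only a moderate number of causes. The standard description of this situation is the max-linear model. A max-stable distribution function (df) with unit Fr\'echet margins has the form
\[
G(\bfy)=\exp\left(-\norm{1/\bfy}_D\right),\quad \bfy>\bfzero,\qquad
\norm{\bfx}_D=\EE\Bigl(\max_{1\le i\le d}\abs{x_i}Z_i\Bigr),
\]
where the generator $\bfZ\ge\bfzero$ of the $D$-norm satisfies $\EE(Z_i)=1$ for all $i$. It is \emph{max-linear with $N$ factors} if $\norm{\bfx}_D=\sum_{k=1}^N\max_i a_{ik}\abs{x_i}$ for some $a_{ik}\ge0$. As $N$ varies, these models are dense among the max-stable distributions; see Foug\`eres et al.\ \cite{FMN}. If two models have nearly the same df, must they have nearly the same factors? A useful answer should not deteriorate as $d$ grows.

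The natural setting for this question is the \emph{max-characteristic function} (max-CF) of Falk and Stupfler \cite{FS17}. For a nonnegative and integrable random vector (rv) $\bfX$ in $\R^d$, it is
\[
\varphi_{\bfX}(\bfx)=\EE\{\max(1,x_1X_1,\dots,x_dX_d)\},\qquad \bfx\ge\bfzero .
\]
Their continuity theorem \cite[Theorem 2.1]{FS17} says that $\varphi_{\bfX^{(n)}}\to\varphi_{\bfX}$ pointwise exactly when $\bfX^{(n)}\to\bfX$ in the Wasserstein metric. Molchanov \cite{Mol} has a related statement for max-zonoids. Both results are qualitative.

We measure the distance between two max-CFs by
\begin{align}
\Delta(\bfX,\bfY)&=\sup_{\bfx\ge\bfzero}\frac{\abs{\varphi_{\bfX}(\bfx)-\varphi_{\bfY}(\bfx)}}{\max(1,\norm{\bfx}_\infty)}\nonumber\\
&=\sup_{x_0,\dots,x_d\in[0,1]}\Bigl|\EE\bigl(x_0\vee\max_{i\ge1}x_iX_i\bigr)-\EE\bigl(x_0\vee\max_{i\ge1}x_iY_i\bigr)\Bigr| ,\label{eq:delta}
\end{align}
where the second form follows by homogeneity. For the distributions we use three transport distances, each an infimum over all couplings:
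\begin{gather*}
w(\bfX,\bfY)=\inf\max_{1\le i\le d}\EE\abs{X_i-Y_i},\\
d_\infty(\bfX,\bfY)=\inf \EE\norm{\bfX-\bfY}_\infty,\qquad
d_W(\bfX,\bfY)=\inf \EE\norm{\bfX-\bfY}_1 .
\end{gather*}
The last one is the metric of \cite{FS17}. Clearly $w\le d_\infty\le d_W\le d\,w$.

The functions integrated in \eqref{eq:delta} are $1$-Lipschitz for the sup-norm, so $\Delta\le d_\infty$. Inequalities in this direction appear in Falk and Stupfler \cite{FS19} and, for max-stable laws, in Hashorva \cite{Has}. The dimension causes trouble in the opposite direction. The inversion formula of \cite[Section 2.2]{FS17} returns the df, and extracting the mass of one point from a df takes an alternating sum of $2^d$ values.

Our main result, Theorem \ref{thm:main}, removes the dimension at a price that is almost polynomial in the number of atoms. If $\bfX$ takes at most $N$ values in $[\eta,1]^d$, $\eta>0$, then
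\[
w(\bfX,\bfY)\le N^{O(\log\log N)}\,\Delta(\bfX,\bfY)/\eta
\]
for \emph{every} nonnegative and integrable $\bfY$, with an absolute implied constant. The atoms may be arbitrarily close together and their masses arbitrarily small. If $\bfY$ also takes at most $N$ values, then $w$ may be replaced by $d_\infty$. We also show that the constant is at least $N^{2-o(1)}$. We do not know whether it can be made polynomial.

The main step is to shorten the alternating sum. Short inclusion--exclusion formulas for special families, such as Euclidean balls, were given by Naiman and Wynn \cite{NW}. For $n$ arbitrary sets whose Venn diagram has $N$ regions, the best earlier result known to us is that of Goaoc et al.\ \cite{GMPST}. They construct a formula with $N^{O(\log^2n)}$ terms, and they show that $N^{2-\varepsilon}$ terms may be needed. Theorem \ref{thm:IE} lowers the exponent from $\log^2n$ to $\log\log n$. Inversion bounds that depend only on the number of atoms have also been studied for a different transform, bit-flip noise on $\{0,1\}^d$; see \cite{WY,LZ,DST}. We do not use them.

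Section \ref{sec:IE} contains the inclusion--exclusion formula. The continuity theorem is proved in Section \ref{sec:main}. Section \ref{subsec:appl} treats max-linear models and bounded distributions that need not be discrete, and Section \ref{subsec:sharp} discusses sharpness. Operations on vectors are componentwise, and $\lg$ is the logarithm to base $2$.

\section{An inclusion--exclusion formula with few terms}\label{sec:IE}

Let $B_1,\dots,B_n$ be subsets of a set $\Omega$. For $S\subset\{1,\dots,n\}$ write
\[
B_S=\bigcap_{i\in S}B_i,\qquad U(S)=\bigcup_{i\in S}B_i,\qquad B_\emptyset=\Omega .
\]
A \emph{formula with $M$ terms} is an identity on $\Omega$ of the form
\[
\ind_{\Omega\setminus(B_1\cup\dots\cup B_n)}=\sum_{S\in\mathcal S}\pm\ind_{B_S},
\]
where $\mathcal S$ consists of $M$ distinct index sets. The classical formula has $2^n$ terms. The \emph{regions} of the Venn diagram are the nonempty level sets of $\omega\mapsto(\ind_{B_i}(\omega))_{i\le n}$.

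\begin{theorem}\label{thm:IE}
Let $n,N\ge2$. Any family of at most $n$ sets whose Venn diagram has at most $N$ regions admits a formula with at most
\[
N^{10+4\lg\lg\min(n,N)}
\]
terms. In particular, $W_N:=N^{10+4\lg\lg N}$ terms suffice for any finite number of sets.
\end{theorem}

We may replace each region by a single point, and thus assume $\abs{\Omega}\le N$. Let $W(N,n)$ be the smallest number of terms that suffices for every family of at most $n$ subsets of such an $\Omega$. The following lemma trades many sets for few. Its two ingredients are classical: sorting the points by the first set that contains them, and greedy covering. The gain comes from keeping the greedy cover and extending it along the recursion.

\begin{lemma}\label{lem:reduction}
If $m\ge2$ and $t\ge1$ are integers with $m^t>N$, then
\[
W(N,n)\le W(N,mt)\sum_{j=0}^t\binom nj .
\]
\end{lemma}

\begin{proof}
A \emph{task} is a triple $(S,I,J)$ of pairwise disjoint subsets of $\{1,\dots,n\}$. Its function and its set of \emph{exposed points} are
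\[
g_{S,I,J}=\ind_{B_S\setminus U(I\cup J)},\qquad E=\{B_S\cap U(J)\}\setminus U(I).
\]
We have to expand the function of the initial task $(\emptyset,\emptyset,\{1,\dots,n\})$.

A task is processed as follows. If $E=\emptyset$, then $g_{S,I,J}=\ind_{B_S\setminus U(I)}$; we record this function and stop. Otherwise we move $m$ indices from $J$ to $I$, one at a time, or all of $J$ if $\abs J<m$. Each time we pick an index $j$ such that $B_j$ contains the largest number of currently exposed points. Such a move leaves the function of the task unchanged, and removes from the exposed set precisely its points in $B_j$.

Denote the outcome by $I'$, $J'$ and $E'$. An index $j\in J'$ was available at each of the $m$ moves, so each move removed at least $\abs{B_j\cap E'}$ points. Hence
\begin{equation}\label{eq:greedy}
\abs{B_j\cap E'}\le \abs E/m,\qquad j\in J'.
\end{equation}
Sorting the points of $E'$ by the smallest $j\in J'$ whose set contains them gives
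\begin{equation}\label{eq:split}
g_{S,I,J}=\ind_{B_S\setminus U(I')}-\sum_{j\in J'}g_{S\cup\{j\},\,I',\,\{i\in J':\,i<j\}} .
\end{equation}
We record the first function on the right, and process the tasks in the sum as the children of $(S,I,J)$.

The exposed points of the child $j$ lie in $B_j\cap E'$. By \eqref{eq:greedy}, a task at depth $s$ has at most $N/m^s$ exposed points. As $m^t>N$, the tree of tasks has depth at most $t$. Indices enter $S$ in decreasing order, so a task in the tree is determined by its set $S$. There are therefore at most $\sum_{j\le t}\binom nj$ tasks.

By \eqref{eq:split}, the initial function is a signed sum of the recorded functions, one for each task. Each of them has the form $\ind_{B_S}\ind_{\Omega\setminus U(I)}$ with $\abs I\le mt$. It is thus a signed sum of at most $W(N,mt)$ indicators $\ind_{B_{S\cup T}}$ with $T\subset I$.

Finally, no index set occurs twice. Those coming from the first function on the right of \eqref{eq:split} contain no element of $J'$. In those coming from the child $j$ and its descendants, the largest element of $J'$ is $j$.
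\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:IE}]
Some subfamily of at most $N$ sets has the same union as the whole family, so we may assume $2\le n\le N$. Let $h$ be the smallest power of two with $2^h>N$. Then $h\ge2$ and $2^h\le N^2$. For $0\le k\le\lg h$ define the integers
\[
m_k=2^{2^k},\qquad t_k=h/2^k,\qquad n_k=m_kt_k .
\]
We have $m_k^{t_k}=2^h>N$ and, for $k<\lg h$, $n_{k+1}/t_k=m_k^2/2\ge1$. Lemma \ref{lem:reduction} and the inequality $\sum_{j\le t}\binom nj\le(en/t)^t$, valid for $n\ge t$, yield
\[
W(N,n_{k+1})\le\left(em_k^2/2\right)^{t_k}W(N,n_k)=(e/2)^{t_k}\,2^{2h}\,W(N,n_k).
\]
Put $\ell=\lceil\lg\lg n\rceil$. Then $\ell\le\lg h$ because $n<2^h$, and $n_\ell\ge m_\ell\ge n$. Moreover $W(N,n_0)\le2^{n_0}=2^{2h}$, $\sum_kt_k\le2h$ and $(e/2)^2<2$. Consequently
\[
W(N,n)\le 2^h\,2^{2h\ell}\,2^{2h}\le N^{4\ell+6}\le N^{10+4\lg\lg n}.\qedhere
\]
\end{proof}

A first consequence compares the total variation distance $d_{TV}$ with the Kolmogorov distance, uniformly in the dimension.

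\begin{cor}\label{cor:kolmogorov}
Let $\bfX$ and $\bfY$ each take at most $N$ values in $\R^d$, and let $F_{\bfX}$, $F_{\bfY}$ be their dfs. Then
\[
d_{TV}(\bfX,\bfY)\le NW_{2N}\sup_{\bfz\in\R^d}\abs{F_{\bfX}(\bfz)-F_{\bfY}(\bfz)} .
\]
\end{cor}

\begin{proof}
Let $\Omega$ be the union of the supports and $\bfa$ a value of $\bfX$. Apply Theorem \ref{thm:IE} to $B_i=\{\bfz\in\Omega:z_i<a_i\}$ and multiply the formula by $\ind_{\{\bfz\le\bfa\}}$. On $\Omega$, this writes $\ind_{\{\bfa\}}$ as a signed sum of at most $W_{2N}$ indicators of lower orthants, with some inequalities strict. The two probabilities of such an orthant differ by at most $\sup\abs{F_{\bfX}-F_{\bfY}}$. Now sum $\{\Pr(\bfX=\bfa)-\Pr(\bfY=\bfa)\}^+$ over $\bfa$.
\end{proof}

\section{Stability of max-characteristic functions}\label{sec:main}

From now on $N\ge2$, and
\[
L_N=N^{10}W_N^2=N^{30+8\lg\lg N}.
\]
The numerical constants have not been optimized.

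\begin{theorem}\label{thm:main}
Let $d\ge1$, let $\bfX$ take at most $N$ values in $[0,1]^d$, and let $\bfY$ be any nonnegative and integrable rv in $\R^d$. Put $\Delta=\Delta(\bfX,\bfY)$.
\begin{enumerate}
\item[(i)] If $\bfX$ takes its values in $[\eta,1]^d$ for some $\eta\in(0,1]$, then
\[
w(\bfX,\bfY)\le L_N\,\Delta/\eta .
\]
\item[(ii)] If $\Delta\le1$, then $w(\bfX,\bfY)\le L_N\,\Delta^{1/2}$.
\item[(iii)] If $\bfY$ also takes at most $N$ values, then {\rm(i)} and {\rm(ii)} hold with $d_\infty$ in place of $w$.
\end{enumerate}
\end{theorem}

Two difficulties separate this result from Corollary \ref{cor:kolmogorov}. A formula adapted to the support of $\bfX$ need not hold on the support of $\bfY$. In addition, $\Delta$ controls only integrals of the df, so atoms that are close together are harder to tell apart. The next two lemmas deal with these points in turn.

For $\bfy\in\{0,1\}^n$ write $\bfy^S=\prod_{i\in S}y_i$. For a function $p(\bfy)=\sum_Sc_S\bfy^S$ on $\{0,1\}^n$ put $\norm p=\sum_S\abs{c_S}$. This norm is submultiplicative.

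\begin{lemma}\label{lem:tv}
Let $\bfxi$ and $\bfzeta$ be rvs in $\{0,1\}^n$, $n\ge1$, where $\bfxi$ takes at most $N$ values. If $\abs{\EE(\bfxi^S)-\EE(\bfzeta^S)}\le\gamma$ for all $S$, then
\[
d_{TV}(\bfxi,\bfzeta)\le2nNW_N^2\,\gamma .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the support of $\bfxi$ and fix $\bfa\in\Omega$. Apply Theorem \ref{thm:IE} to the sets $\{\bfy\in\Omega:y_i=1\}$ with $a_i=0$, and multiply by $\prod_{i:a_i=1}y_i$. This gives a polynomial $p$ with $\norm p\le W_N$ that equals $\ind_{\{\bfa\}}$ on $\Omega$. Put
\[
q(\bfy)=p(\bfy)^2\Bigl(1-\sum_{i=1}^n\abs{y_i-a_i}\Bigr).
\]
On the cube, the second factor is affine with norm at most $2n$, so $\norm q\le2nW_N^2$. This factor equals $1$ at $\bfa$ and is nonpositive elsewhere. Hence $q\le\ind_{\{\bfa\}}$ on the whole cube, with equality on $\Omega$. It follows that
\[
\Pr(\bfzeta=\bfa)\ge\EE\{q(\bfzeta)\}\ge\EE\{q(\bfxi)\}-\gamma\norm q\ge\Pr(\bfxi=\bfa)-2nW_N^2\gamma .
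\]
Summing over $\bfa\in\Omega$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $\bfxi$ and $\bfzeta$ be rvs in $\{0,1\}^n$, where $\bfxi$ takes at most $N$ values. Let $r_1,\dots,r_n>0$ and suppose that
\begin{equation}\label{eq:weighted}
\abs{\EE(\bfxi^S)-\EE(\bfzeta^S)}\le\frac{\varepsilon}{\min_{c\in S}r_c}\qquad\text{for all }S\ne\emptyset .
\end{equation}
Then there is a coupling under which
\[
r_c\Pr(\xi_c\ne\zeta_c)\le4N^2W_N^2\,\varepsilon,\qquad c=1,\dots,n .
\]
\end{lemma}

\begin{proof}
Order the coordinates so that $r_1\ge\dots\ge r_n$. Call $c$ a \emph{key} if $(\xi_1,\dots,\xi_c)$ takes more values than $(\xi_1,\dots,\xi_{c-1})$, the empty vector taking one value. There are at most $N-1$ keys. Let $K(c)$ be the set of keys not exceeding $c$. A coordinate that is not a key is a function of the preceding ones. By induction, $\xi_c=g_c(\bfxi_{K(c)})$ almost surely for some function $g_c$.

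The set $K(c)\cup\{c\}$ has at most $N$ elements, all of weight at least $r_c$. By Lemma \ref{lem:tv}, the restrictions of $\bfxi$ and $\bfzeta$ to this set are within $\tau_c=2N^2W_N^2\varepsilon/r_c$ in total variation. In particular,
\begin{equation}\label{eq:two}
d_{TV}(\bfxi_{K(c)},\bfzeta_{K(c)})\le\tau_c,\qquad\Pr\{\zeta_c\ne g_c(\bfzeta_{K(c)})\}\le\tau_c .
\end{equation}

The sets $\emptyset\subset K(1)\subset\dots\subset K(n)$ define nested partitions of $\{0,1\}^n$, and we use the standard coupling along such partitions. Within each cell of the finest partition, match as much mass of the two laws as possible. Then pass to the next coarser partition and do the same with the unmatched mass. Continue until the trivial partition has been treated, at which point all mass is matched.

Once a partition has been treated, the mass matched within each of its cells $C$ is $\min\{\Pr(\bfxi\in C),\Pr(\bfzeta\in C)\}$. The resulting coupling therefore satisfies
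\[
\Pr(\bfxi_{K(c)}\ne\bfzeta_{K(c)})\le d_{TV}(\bfxi_{K(c)},\bfzeta_{K(c)})
\]
for all $c$ simultaneously. Together with \eqref{eq:two}, this gives $\Pr(\xi_c\ne\zeta_c)\le2\tau_c$.
\end{proof}

Below we use without comment that a coupling of functions of two rvs extends to a coupling of the rvs themselves, by means of conditional distributions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start from the integral representation behind the inversion formula of \cite{FS17}. Consider finitely many pairs $(i_c,t_c)$, $c\in S$, with $1\le i_c\le d$ and $t_c>0$, and put $M_{\bfX}=\max_{c\in S}X_{i_c}/t_c$. For $0<s<s'$,
\[
\int_s^{s'}\Pr(M_{\bfX}\le u)\,du=\EE(s'\vee M_{\bfX})-\EE(s\vee M_{\bfX}).
\]
The same holds for $\bfY$. By \eqref{eq:delta} and homogeneity,
\begin{equation}\label{eq:window}
\abs{\int_s^{s'}\{\Pr(M_{\bfX}\le u)-\Pr(M_{\bfY}\le u)\}\,du}\le2\Delta\max\Bigl(s',\,\max_{c\in S}1/t_c\Bigr).
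\end{equation}
This inequality is valid for all nonnegative and integrable $\bfX$ and $\bfY$.

\smallskip
We now prove (i). A \emph{cut} is a triple $c=(i_c,\alpha_c,\beta_c)$, where $\alpha_c<\beta_c$ are consecutive values of $X_{i_c}$. Each component has at most $N-1$ cuts. Put
\[
r_c=\beta_c-\alpha_c,\quad t_c=\frac{\alpha_c+\beta_c}2,\quad\xi_c=\ind_{\{X_{i_c}\le t_c\}},\quad\zeta_c=\ind_{\{Y_{i_c}\le t_c\}} .
\]
The rv $\bfxi$ takes at most $N$ values.

Let $S$ be a nonempty set of cuts and $r=\min_{c\in S}r_c$. If $\abs{u-1}<r/2$, then $ut_c\in(\alpha_c,\beta_c)$ for each $c\in S$, because $t_c\le1$. For these $u$ we thus have $\Pr(M_{\bfX}\le u)=\EE(\bfxi^S)$. Also $1/t_c\le1/\eta$ and $1+r/2\le2-\eta\le1/\eta$. Monotonicity and \eqref{eq:window} give
\[
\EE(\bfzeta^S)=\Pr(M_{\bfY}\le1)\le\frac2r\int_1^{1+r/2}\Pr(M_{\bfY}\le u)\,du\le\EE(\bfxi^S)+\frac{4\Delta}{\eta r}.
\]
Integrating over $[1-r/2,1]$ instead gives $\EE(\bfzeta^S)\ge\EE(\bfxi^S)-4\Delta/(\eta r)$. So \eqref{eq:weighted} holds with $\varepsilon=4\Delta/\eta$, and we couple $\bfX$ and $\bfY$ according to Lemma \ref{lem:coupling}.

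Fix $i$. Let $a$ and $b$ be the smallest and the largest value of $X_i$, and let the sums below run over the cuts with $i_c=i$. We have $X_i=b-\sum_cr_c\xi_c$. The variable $Y_i'=b-\sum_cr_c\zeta_c$ is $Y_i$ rounded to a nearest value of $X_i$. By Lemma \ref{lem:coupling},
\[
\EE\abs{X_i-Y_i'}\le16(N-1)N^2W_N^2\,\Delta/\eta .
\]
The distance from $y\ge0$ to the set of values of $X_i$ is
\[
\rho(y)=(a\vee y-0\vee y)+(b\vee y-b)+\sum_c\{\alpha_c\vee y-2(t_c\vee y)+\beta_c\vee y\}.
\]
By \eqref{eq:delta}, $\abs{\EE(s\vee Y_i)-\EE(s\vee X_i)}\le\Delta$ for $s\in[0,1]$. Since $\rho(X_i)=0$, we obtain $\EE\abs{Y_i-Y_i'}=\EE\{\rho(Y_i)\}\le4N\Delta$. Adding the two estimates yields
\begin{equation}\label{eq:lip}
w(\bfX,\bfY)\le16N^3W_N^2\,\Delta/\eta ,
\end{equation}
which implies (i).

\smallskip
To prove (ii), take $\eta\in(0,1]$ and observe that
\[
x_0\vee\max_{i\ge1}x_i(z_i\vee\eta)=\Bigl(x_0\vee\eta\max_{i\ge1}x_i\Bigr)\vee\max_{i\ge1}x_iz_i .
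\]
Hence $\Delta(\bfX\vee\eta,\bfY\vee\eta)\le\Delta$ by \eqref{eq:delta}. We also have $\abs{X_i-Y_i}\le\eta+\abs{X_i\vee\eta-Y_i\vee\eta}$. Applying \eqref{eq:lip} to $\bfX\vee\eta$ and $\bfY\vee\eta$ gives $w(\bfX,\bfY)\le\eta+16N^3W_N^2\Delta/\eta$. Choose $\eta=\Delta^{1/2}$, or let $\eta\downarrow0$ if $\Delta=0$, to get
\begin{equation}\label{eq:hold}
w(\bfX,\bfY)\le17N^3W_N^2\,\Delta^{1/2}.
\end{equation}

\smallskip
In the situation of (iii), any coupling is carried by at most $N^2$ pairs $(\bfa,\bfb)$. Each of them satisfies
\[
\Pr(\bfX=\bfa,\bfY=\bfb)\norm{\bfa-\bfb}_\infty\le\max_i\EE\abs{X_i-Y_i}.
\]
Therefore $d_\infty\le N^2w$. As $17N^5\le N^{10}$, assertion (iii) follows from \eqref{eq:lip} and \eqref{eq:hold}.
\end{proof}

In particular, on the distributions with at most $N$ atoms in $[\eta,1]^d$ we have
\[
\Delta\le d_\infty\le L_N\Delta/\eta .
\]
The max-CF is thus a bi-Lipschitz embedding of this class, with constants that do not depend on $d$.

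\subsection{Max-linear models and general bounded distributions}\label{subsec:appl}

Every $D$-norm can be written as
\[
\norm{\bfx}_D=\norm{\bfone}_D\,\EE\Bigl(\max_{1\le i\le d}\abs{x_i}\Theta_i\Bigr),\qquad\bfTheta\ge\bfzero,\quad\norm{\bfTheta}_\infty=1 .
\]
To see this, reweight the law of a generator $\bfZ$ by $\norm{\bfZ}_\infty/\norm{\bfone}_D$ and set $\bfTheta=\bfZ/\norm{\bfZ}_\infty$. The law of $\bfTheta$ is the angular distribution with respect to the sup-norm. In a max-linear model, its atoms are the nonzero columns of $(a_{ik})$ divided by their sup-norms, with masses proportional to those norms. The next result answers the question raised in the Introduction.

\begin{cor}\label{cor:maxlinear}
Let $G$ and $G'$ be max-stable dfs on $\R^d$ with unit Fr\'echet margins and angular vectors $\bfTheta$ and $\bfTheta'$. Suppose that $G$ is max-linear with $N$ factors, and put $\kappa=\sup\abs{G-G'}$. Then
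\[
w(\bfTheta,\bfTheta')\le L_N(10\kappa)^{1/2}.
\]
If $\bfTheta\in[\eta,1]^d$ almost surely, $\eta>0$, then also $w(\bfTheta,\bfTheta')\le10L_N\kappa/\eta$. If $G'$ is max-linear with $N$ factors as well, both bounds hold for $d_\infty$.
\end{cor}

\begin{proof}
We have $\Delta(\bfTheta,\bfTheta')\le1$. By Theorem \ref{thm:main} it suffices to prove $\Delta(\bfTheta,\bfTheta')\le10\kappa$, and for this we may assume $\kappa\le1/10$.

Let $\norm\cdot_D$ and $\norm\cdot_{D'}$ be the two $D$-norms. If $\bfx>\bfzero$ and $\norm{\bfx}_D=1$, then $\abs{e^{-1}-\exp(-\norm{\bfx}_{D'})}\le\kappa$. Since $e^{-1}-1/10>1/4$, this implies $\abs{\norm{\bfx}_{D'}-1}\le4\kappa$. By homogeneity and continuity,
\[
(1-4\kappa)\norm{\bfx}_D\le\norm{\bfx}_{D'}\le(1+4\kappa)\norm{\bfx}_D,\qquad\bfx\ge\bfzero .
\]
Now let $x_0,\dots,x_d\in[0,1]$. Because $\norm{\bfTheta}_\infty=1$,
\[
A:=\EE\Bigl(x_0\vee\max_{i\ge1}x_i\Theta_i\Bigr)=\frac{\norm{\bfx\vee x_0}_D}{\norm{\bfone}_D}\le1 .
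\]
Define $A'$ in the same way from $\bfTheta'$. The smaller of $A$ and $A'$ is at least $(1-4\kappa)/(1+4\kappa)$ times the larger, and so $\abs{A-A'}\le8\kappa$.
\end{proof}

For a bounded distribution that is not discrete, a count of grid cells takes the place of the number of atoms. The dimension enters only through this count.

\begin{prop}\label{prop:general}
Let $\bfX$ be a rv in $[0,1]^d$, let $k\ge2$ be an integer, and let $T$ be uniform on $[1,1+1/k]$ and independent of $\bfX$. If $\lceil k\bfX/T\rceil$ takes at most $N$ values, then every nonnegative and integrable rv $\bfY$ satisfies
\[
w(\bfX,\bfY)\le2/k+L_Nk^2\Delta(\bfX,\bfY).
\]
\end{prop}

\begin{proof}
Write $\Delta=\Delta(\bfX,\bfY)$, and let $T'$ be a copy of $T$ independent of $\bfY$. Put
\[
\xi_{ij}=\ind_{\{X_i\le Tj/k\}},\qquad\zeta_{ij}=\ind_{\{Y_i\le T'j/k\}},\qquad1\le i\le d,\ 1\le j\le k .
\]
Then $\bfxi$ is a function of $\lceil k\bfX/T\rceil$. By \eqref{eq:window} with $s=1$ and $s'=1+1/k$, condition \eqref{eq:weighted} holds with unit weights and $\varepsilon=2k^2\Delta$. Lemma \ref{lem:coupling} provides a coupling of $(\bfX,T)$ and $(\bfY,T')$ with $\Pr(\xi_{ij}\ne\zeta_{ij})\le8N^2W_N^2k^2\Delta$ for all $i,j$.

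Both of the differences
\[
X_i-\frac1k\sum_{j=1}^k(1-\xi_{ij}),\qquad\min(Y_i,1)-\frac1k\sum_{j=1}^k(1-\zeta_{ij})
\]
lie in $[0,2/k]$. Moreover $\EE\{(Y_i-1)^+\}=\EE(1\vee Y_i)-\EE(1\vee X_i)\le\Delta$. Hence
\[
\EE\abs{X_i-Y_i}\le2/k+\Delta+8N^2W_N^2k^2\Delta\le2/k+L_Nk^2\Delta .\qedhere
\]
\end{proof}

\subsection{Some remarks on sharpness}\label{subsec:sharp}

The first example shows that the exponent $1/2$ in Theorem \ref{thm:main}(ii) is optimal, already for $d=N=2$.

\begin{exam}
Let $0<r\le1/2$. Take $\bfX$ uniform on $\{(0,1-r),(r,1)\}$ and $\bfY$ uniform on $\{(0,1),(r,1-r)\}$. Under every coupling $\norm{\bfX-\bfY}_1=r$, so $w(\bfX,\bfY)\ge r/2$.

For $x_0,x_1,x_2\in[0,1]$, the difference of expectations in \eqref{eq:delta} is $\{g(r)-g(0)\}/2$, where
\[
g(z)=\max(x_0,x_1z,x_2)-\max\{x_0,x_1z,x_2(1-r)\}\in[0,x_2r].
\]
It vanishes if $x_1r\le x_2(1-r)$. Otherwise $x_2<2r$, and its absolute value is at most $r^2$. Thus $\Delta(\bfX,\bfY)\le r^2$, and $w\ge\Delta^{1/2}/2$.
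\end{exam}

The assumption on $\bfY$ in Theorem \ref{thm:main}(iii) cannot be dropped.

\begin{exam}
Let $\bfX=(1,\dots,1)$, and obtain $\bfY$ by lowering one uniformly chosen component to $1/2$. By Jensen's inequality, $\Delta(\bfX,\bfY)\le1/(2d)$. On the other hand, $d_\infty(\bfX,\bfY)=d_W(\bfX,\bfY)=1/2$. For general $\bfY$, the bound $d_W\le d\,L_N\Delta/\eta$ implied by Theorem \ref{thm:main}(i) therefore has the right order in $d$.
\end{exam}

The last example bounds the constant from below. It adapts the projective-space construction of Goaoc et al.\ \cite{GMPST}.

\begin{exam}\label{ex:subspaces}
Let $V=\mathbb F_2^k$, $k\ge2$, and index the $d=2^k-1$ coordinates by the nonzero vectors of $V$. To a subspace $A$ attach the point $\bfz^A$ with $z^A_v=1/2$ for $v\in A$ and $z^A_v=1$ otherwise. The M\"obius function of the lattice of subspaces is $\mu(A,V)=(-1)^j2^{j(j-1)/2}$, where $j$ is the codimension of $A$; see Stanley \cite[Section 3.10]{Sta}. By its definition, $\sum_{A\supset B}\mu(A,V)$ equals $1$ for $B=V$ and $0$ for every other subspace $B$.

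The signed measure $\sigma=\sum_A\mu(A,V)\delta_{\bfz^A}$ therefore has total mass $0$, and gives mass $0$ or $1$ to every lower orthant. Its positive and negative parts have a common mass $M\ge2^{k(k-1)/2}$. Let $\bfX$ and $\bfY$ have the laws $\sigma^+/M$ and $\sigma^-/M$. Their dfs differ by at most $1/M$, and integrating over the level of the maximum in \eqref{eq:delta} gives $\Delta(\bfX,\bfY)\le1/M$. Their supports are disjoint, so $w(\bfX,\bfY)\ge1/(2d)$.

Any constant that can replace $L_N$ in Theorem \ref{thm:main}(i) must then be at least $M/(4d)=2^{k^2/2-O(k)}$, as soon as $N$ is at least the number of subspaces. There are at most $4\cdot2^{j(k-j)}$ subspaces of dimension $j$, hence at most $4(k+1)2^{k^2/4}$ in all. Taking $k$ as large as possible for given $N$, we find that the constant is at least $N^{2-o(1)}$. The same lower bound applies to Corollary \ref{cor:kolmogorov}.
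\end{exam}

\begin{rem}
The construction of Example \ref{ex:subspaces} works for any lattice with $N\ge2$ elements, least element $\hat0$ and greatest element $\hat1$. One uses a coordinate for each $v\ne\hat0$, with $z^a_v=1/2$ exactly when $v\le a$. The constant in Theorem \ref{thm:main}(i) is thus at least $|\mu(\hat0,\hat1)|/(4N)$. Removing the factor $\log\log N$ from our exponent would therefore give a polynomial bound on the M\"obius function of finite lattices, whose maximal size is asked for in the exercises of \cite[Chapter 3]{Sta}.

Theorem \ref{thm:IE} gives an almost polynomial bound. Apply it to the sets $B_v=\{a:a\ge v\}$, $v\ne\hat0$, and sum the resulting formula for $\ind_{\{\hat0\}}$ against $\mu(\cdot,\hat1)$. Each term contributes $0$ or $\pm1$, so every lattice with $N\ge2$ elements satisfies
\[
|\mu(\hat0,\hat1)|\le N^{10+4\lg\lg N}.
\]
\end{rem}

\end{document}
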